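# Sharp parameter choice rules for the phase field regularisation of an inverse problem in quasilinear magnetostatics

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the phase field reconstruction of a saturating ferromagnetic inclusion in a Lipschitz domain from a Lipschitz continuous observation. The interface width $\varepsilon$, the regularisation parameter $\alpha$ and the noise level $\delta$ tend to zero together, with $\delta^2/\alpha\to0$. Whenever a solution of finite perimeter exists, the rule $\varepsilon^{1/3}/\alpha\to0$ gives subsequential convergence to a solution of least perimeter, without any regularity assumption. If the magnetisation is bounded, $\varepsilon/\alpha\to0$ suffices. For a class of inclusions that contains interior $C^2$ sets and interior polyhedra, we prove consistency under $\varepsilon/\alpha\to0$ for all Lipschitz observations, and under $\varepsilon^2/\alpha\to0$ for $L^2$-observations of the vector potential. An explicit example shows that neither of these two conditions can be weakened in its class of observations. In particular, the rule $\varepsilon^2/\alpha\to0$, stated by Lam and Yousept for smooth inclusions and all Lipschitz observations, fails for some nonlinear observations.

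**Key words.** Inverse problem, quasilinear magnetostatics, phase field regularisation, parameter choice, sets of finite perimeter, thin layers.

**AMS subject classification.** 35R30, 35Q60, 35J62, 49J45, 65J20

## 1 Introduction

Consider a body occupying a bounded domain $\Omega\subset\mathbb R^3$ whose boundary is Lipschitz and connected. One part of the body is ferromagnetic, the rest is nonmagnetic, and the first part is to be located from a measurement of a static magnetic field. If $u$ is its indicator function, the reluctivity is
$$\nu(u,s)=\nu_0(1-u)+\nu_1(s)u,$$
where $s$ is the modulus of the magnetic induction. A current density $J\in L^2(\Omega)$ generates a vector potential $y=S(u)$ through
$$\operatorname{curl}\big(\nu(u,|\operatorname{curl}y|)\operatorname{curl}y\big)=J,\quad \operatorname{div}y=0\ \text{ in }\Omega,\qquad y\times n_{\partial\Omega}=0\ \text{ on }\partial\Omega. \tag{1.1}$$
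Let $Z$ be the solution space of (1.1), $\mathcal O$ a Hilbert space, $G:Z\to\mathcal O$ an observation operator and $y_m\in\mathcal O$ a measurement. The inverse problem is:
$$\text{find } u\in BV(\Omega,\{0,1\}) \text{ such that } G(S(u))=y_m. \tag{1.2}$$
Its phase field regularisation consists in minimising
$$\tfrac12\|G(S(v))-y_m\|_{\mathcal O}^2+\alpha E_\varepsilon(v),\qquad E_\varepsilon(v)=\int_\Omega\frac{\gamma\varepsilon}2|\nabla v|^2+\frac\gamma\varepsilon\Psi(v)\,dx, \tag{1.3}$$
over $\mathcal K=\{v\in H^1(\Omega):0\le v\le1\}$, where $\Psi(v)=\frac12v(1-v)$ and $\gamma=8/\pi$.

This method was analysed by Lam and Yousept [16]. For exact data and Lipschitz $G$, their consistency theorem [16, Thm. 5.3] starts from a solution $u_*$ of (1.2) and a recovery sequence $(w_k)$ for it. Minimisers of (1.3) then converge along a subsequence to a solution $u$ with $TV(u)\le TV(u_*)$, provided that
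$$\alpha_k^{-1}\|(w_k-u_*)\operatorname{curl}S(u_*)\|_{L^2(\Omega)}^2\to0 .$$
This condition involves the unknown. For smooth inclusions with $\operatorname{curl}S(u_*)\in L^p$, $p>2$, it is replaced in [16, Cor. 5.4] by $\varepsilon^2/\alpha\to0$. The proof of that corollary uses $\|f\|_{L^s}\le C\|f\|_{L^1}$ for $|f|\le1$, whereas only $\|f\|_{L^s}\le\|f\|_{L^1}^{1/s}$ holds. It therefore establishes the rule $\varepsilon^{1-2/p}/\alpha\to0$ for smooth inclusions.

Our aim is to find rules that do not depend on $u_*$, and to determine how far they can be relaxed. We allow noise of level $\delta$ with $\delta^2/\alpha\to0$, and we keep the assumptions of [16] on $\nu_1$. There are three main results.

1. *Arbitrary inclusions* (Corollary 4.2). If (1.2) is solvable and $G$ is Lipschitz, then $\varepsilon^{1/3}/\alpha\to0$ ensures subsequential convergence to a minimum-variation solution. The exponent does not depend on the domain or on the material contrast. It can be raised to $2/3$ on $C^{1,1}$ domains, and to any number below $1$ if also $J\in L^3$. For laws with bounded magnetisation it can be raised to $1$ on every admissible domain.

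2. *Inclusions with edges and corners* (Theorem 4.1). For the tame inclusions of Definition 2.1, $\varepsilon/\alpha\to0$ suffices for all Lipschitz $G$. If $G$ is Lipschitz for the $L^2$-norm of $y$, as in the prototype problem of [16], then $\varepsilon^2/\alpha\to0$ suffices. No regularity of the field is assumed.

3. *Optimality* (Theorem 5.3). For one flat interface with bounded current and field, neither rule in item 2 can be weakened. For the identity observations, the rules are necessary and sufficient for convergence of the rescaled minimal values. For suitable nonlinear observations, the inequality $TV(u)\le TV(u_*)$ itself fails at and beyond the threshold. Thus [16, Cor. 5.4] is false in the stated generality.

We do not claim that the exponents $1/3$ and $2/3$ are optimal. A smooth interface with a degenerate contact with $\partial\Omega$ need not be tame, and item 2 may then not apply.

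Phase field methods for coefficient identification are studied for fixed $\alpha$ in [5, 12]. Joint limits with vanishing noise were obtained by Rondi [21] for Lipschitz cavities, by Burger, Elvetun and Schlottbom [7] for a diffuse description of a given geometry, and by Felisi and Rondi [15] for a discretised total variation method. Several of our tools have a history. Linearisation at infinity goes back to [8], and recovery sequences built by convolution with an adapted kernel to [10, 20]. Normal fluxes and tangential fields are the standard variables for laminates [9], and thin layers in linear media are treated in [4]. Our lower bound is in the spirit of the translation method for composites [17]. The ingredients we believe to be new are the first-order estimate for a graded layer in Theorem 3.4 and the identity in Lemma 5.1.

Section 2 collects background material, and Section 3 contains the estimates for the forward model. Consistency is proved in Section 4 and optimality in Section 5. The appendix provides a quantitative recovery sequence for arbitrary sets of finite perimeter.

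## 2 Preliminaries

### 2.1 Function spaces and projections

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, for scalar and vector fields alike. The space
$$Z=\{y\in H_0(\operatorname{curl}):(y,\nabla\psi)=0\ \ \forall\psi\in H^1_0(\Omega)\}$$
carries the $H(\operatorname{curl})$-norm, and $H_0(\operatorname{curl})=Z\oplus\nabla H_0^1(\Omega)$. Since $\partial\Omega$ is connected, we have (see [2])
$$\|y\|_Z\le C\|\operatorname{curl}y\|\qquad\forall y\in Z. \tag{2.1}$$
Hence $\mathcal R=\operatorname{curl}Z$ is closed in $L^2(\Omega)$, and $\mathcal R^\perp$ consists of the curl-free fields. Let $\Pi$ be the orthogonal projection onto $\mathcal R$.

Let $\mathbb P$ be the orthogonal projection onto $(\nabla H^1(\Omega))^\perp$, the space of divergence-free fields with zero normal trace. This space contains $\mathcal R$, and it equals $\mathcal R$ if $\Omega$ is a ball. We use two known facts.

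- **(P1)** $\mathbb P$ is bounded on $L^3(\Omega)$ [14]. If $\partial\Omega$ is $C^{1,1}$, it is bounded on $L^q(\Omega)$ for $2\le q<\infty$ [22].
- **(P2)** If $f\in H(\operatorname{curl})$ and $\mathbb Pf=f$, then $f\in H^{1/2}(\Omega)\subset L^3(\Omega)$ [11]. If moreover $\partial\Omega$ is $C^{1,1}$ and $\operatorname{curl}f\in L^p(\Omega)$ with $p\in\{2,3\}$, then $f\in W^{1,p}(\Omega)$ [2, 3].

### 2.2 Functions of bounded variation

We write $TV(u)=|Du|(\Omega)$ and refer to [1] for the theory of $BV$ functions. The following compactness and lower bound result is classical [6, 18]; see also [16, Lem. A.1].

- **(P3)** Let $\varepsilon_k\to0$ and let $v_k\in\mathcal K$ satisfy $\sup_kE_{\varepsilon_k}(v_k)<\infty$. Then $(v_k)$ is relatively compact in $L^1(\Omega)$. Along any subsequence with limit $v$, one has $v\in BV(\Omega,\{0,1\})$ and $TV(v)\le\liminf E_{\varepsilon_k}(v_k)$.

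The optimal profile is $\theta(t)=\frac12(1+\sin t)$ for $|t|\le\frac\pi2$, extended by $0$ to the left and by $1$ to the right. It satisfies
$$\Psi(\theta)=\tfrac12(\theta')^2,\qquad\int_{\mathbb R}(\theta')^2\,dt=\int_{\mathbb R}\theta(1-\theta)\,dt=\frac\pi8. \tag{2.2}$$
We set $\Phi(t)=\gamma\int_0^t\sqrt{2\Psi(s)}\,ds$, so that $\Phi(0)=0$ and $\Phi(1)=1$.

### 2.3 Tame inclusions

**Definition 2.1.** A function $u\in BV(\Omega,\{0,1\})$ is *tame* if there are $1$-Lipschitz functions $d:\mathbb R^3\to\mathbb R$ and $r:\mathbb R^3\to[0,1]$ such that $u=\chi_{\{d>0\}}$ a.e. in $\Omega$ and the following hold, where $N=\{x\in\Omega:|d(x)|<r(x)\}$.

- **(T1)** $r^{-7/4}\in L^1(\Omega)$.
- **(T2)** $d\in C^2(N)$, and on $N$ we have $|\nabla d|=1$, $|\nabla^2d|\le1/r$ and $\operatorname{dist}(\cdot,\partial\Omega)\ge r$.

We then write $n=\nabla d$ on $N$, $N'=\{x\in\Omega:|d|<r/2\}$ and $\Gamma=N\cap\{d=0\}$.

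Since $\Gamma$ is a $C^2$ surface across which $u$ jumps, $\mathcal H^2(\Gamma)\le TV(u)$.

**Remark 2.1.** Typically $d$ is the signed distance to the interface and $r=c\min\{1,\operatorname{dist}(\cdot,\Sigma)\}$, with $c$ small and $\Sigma$ a singular set. Condition (T1) holds if $\Sigma$ is a finite union of Lipschitz curves.

For a $C^2$ inclusion compactly contained in $\Omega$, take $\Sigma=\emptyset$. For a finite union of polyhedra compactly contained in $\Omega$, let $\Sigma$ consist of the edges of a triangulation of its boundary. On each face, the distance to any other face is at least a fixed multiple of $\operatorname{dist}(\cdot,\Sigma)$, so $d$ is locally affine on $N$ for small $c$. The polyhedra may touch along edges or at vertices. Section 5 contains a tame interface that meets $\partial\Omega$.

## 3 Analysis of the forward model

The following hypotheses, taken from [16], are in force throughout.

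**Assumption 3.1.** There are constants $0<\underline\nu<\nu_0\le\overline\nu$ such that:

- **(A1)** $\nu_1:[0,\infty)\to[\underline\nu,\nu_0]$ is continuous.
- **(A2)** $\nu_1(s)\to\nu_0$ as $s\to\infty$.
- **(A3)** All difference quotients of $s\mapsto\nu_1(s)s$ lie in $[\underline\nu,\overline\nu]$.

Put $F(a,s)=\nu(a,|s|)s$ for $a\in[0,1]$ and $s\in\mathbb R^3$. By [16, (3.5), (3.6)],
$$\begin{aligned}(F(a,s)-F(a,s'))\cdot(s-s')&\ge\underline\nu|s-s'|^2,\\ |F(a,s)-F(a',s')|&\le C|s-s'|+\nu_0|a-a'||s|.\end{aligned} \tag{3.1}$$
Let $J_0=J-\nabla\phi$, where $\nabla\phi$ is the orthogonal projection of $J$ onto $\nabla H_0^1(\Omega)$. The mixed formulation of (1.1) states that $y\in Z$ and
$$(F(u,\operatorname{curl}y),\operatorname{curl}z)=(J_0,z)\qquad\forall z\in H_0(\operatorname{curl}). \tag{3.2}$$
It is uniquely solvable, and $S:L^1(\Omega;[0,1])\to Z$ is continuous [16, Thms. 3.1, 3.2].

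We call $B=\operatorname{curl}S(v)$ and $H=F(v,B)$ the fields of $v$. By (3.2), $\operatorname{curl}H=J_0$. If $B_*,H_*$ are the fields of $u_*$, then
$$B-B_*\in\mathcal R,\qquad H-H_*\in\mathcal R^\perp. \tag{3.3}$$
With $M_*=(\nu_0-\nu_1(|B_*|))B_*$ we have $H-H_*=F(v,B)-F(v,B_*)-(v-u_*)M_*$. Testing with $B-B_*$ and using (3.1) and (2.1) gives the following variant of [16, Thm. 3.3]:
$$\|S(v)-S(u_*)\|_Z\le C\|(v-u_*)M_*\|. \tag{3.4}$$

### 3.1 Regularity of the fields

Saturation yields higher integrability with an exponent that is independent of the contrast.

**Theorem 3.1.** *For every $u\in L^1(\Omega;[0,1])$, the field $B=\operatorname{curl}S(u)$ belongs to $L^q(\Omega)$ in each of the following cases:*

- *$q=3$;*
- *$q=6$ and $\partial\Omega$ is $C^{1,1}$;*
- *$2\le q<\infty$, $\partial\Omega$ is $C^{1,1}$ and $J\in L^3(\Omega)$.*

*Proof.* We have $\operatorname{curl}\mathbb PH=J_0$. In the third case $J_0\in L^3$, by the $W^{1,3}$-estimate for the Dirichlet Laplacian. Thus (P2) and Sobolev's embedding give $\mathbb PH\in L^q$ in all cases.

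Write $\nu_0B=H+aB$ with $a=u(\nu_0-\nu_1(|B|))$, and let $a_t=a\chi_{\{|B|>t\}}$. Since $\mathbb PB=B$,
$$\nu_0B-\mathbb P(a_tB)=\mathbb PH+\mathbb P((a-a_t)B).$$
The field $(a-a_t)B$ is bounded, so the right-hand side lies in $L^q$ by (P1). By (A2), $\|a_t\|_{L^\infty}\to0$ as $t\to\infty$. For large $t$, the operator $f\mapsto\nu_0f-\mathbb P(a_tf)$ is therefore invertible on both $L^2$ and $L^q$, with inverses given by the same Neumann series. Hence $B\in L^q$. □

For the rest of this section $u_*$ is tame. Hölder's inequality, (T1) and Theorem 3.1 give
$$\|r^{-7/24}B_*\|\le\|r^{-7/24}\|_{L^6}\|B_*\|_{L^3}<\infty. \tag{3.5}$$
On $N$ we combine the normal induction and the tangential magnetic field into
$$U=(B_*\cdot n)n+(I-n\otimes n)H_* .$$

**Lemma 3.2.** *We have $U\in H^1_{\rm loc}(N')$, and $W:=|\nabla U|+|U|/r$ satisfies $r^{17/24}W\in L^2(N')$.*

*Proof.* Fix $x_0\in N'$ and put $r_0=r(x_0)$. Let $Q$ and $Q'$ be the balls about $x_0$ of radii $r_0/8$ and $r_0/25$. Then $Q\subset N$, and $|\nabla^2d|\le8/(7r_0)$ on $Q$. We claim that
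$$\|\nabla U\|_{L^2(Q')}\le C\big(r_0^{-1}\|B_*\|_{L^2(Q)}+\|J_0\|_{L^2(Q)}\big), \tag{3.6}$$
with $C$ independent of $x_0$. After scaling and rotating, we may assume $r_0=1$ and $n(x_0)=e_3$.

The map $\Theta(x)=(x_1,x_2,d(x))$ satisfies $|D\Theta-I|\le1/7$ on $Q$. It is thus a $C^2$ diffeomorphism with uniform bounds. Its image contains the ball $\hat Q$ of radius $1/10$ about $\Theta(x_0)$, and $\Theta(Q')$ lies in the concentric ball $\frac12\hat Q$. Set
$$\hat H\circ\Theta=D\Theta^{-\top}H_*,\qquad\hat B\circ\Theta=(\det D\Theta)^{-1}D\Theta\,B_*,$$
and transform $J_0$ into $\hat J$ in the same way as $B_*$. Then $\operatorname{div}\hat B=0$ and $\operatorname{curl}\hat H=\hat J$; see [19, §3.9].

Inverting $F$, we obtain $\hat B(z)=\mathcal A(z,\hat H(z))$, where $\mathcal A(z,\cdot)$ is uniformly Lipschitz and strongly monotone and vanishes at $0$. The transformed $u_*$ depends only on $z_3$. Hence
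$$|\mathcal A(z+te_i,s)-\mathcal A(z,s)|\le C|t||s|,\qquad i=1,2 .$$
A difference quotient $\Delta$ in the direction $e_1$ or $e_2$ therefore satisfies
$$\Delta\hat B\cdot\Delta\hat H\ge c|\Delta\hat H|^2-C|\hat H|^2,\qquad|\Delta\hat B|\le C(|\Delta\hat H|+|\hat H|).$$

As $\operatorname{div}\hat J=0$, we can write $\hat H=H_0+\nabla\varphi$ on $\hat Q$ with $\|H_0\|_{H^1(\hat Q)}\le C\|\hat J\|_{L^2(\hat Q)}$; see [2]. Take $\psi\in C_c^\infty(\hat Q)$ equal to $1$ on $\frac12\hat Q$. Testing $\operatorname{div}\Delta\hat B=0$ with $\psi^2\Delta\varphi$ gives
$$\int\psi^2\Delta\hat B\cdot\Delta\hat H\,dz=\int\psi^2\Delta\hat B\cdot\Delta H_0-2\psi\,\Delta\varphi\,\Delta\hat B\cdot\nabla\psi\,dz .$$
By Young's inequality, $\partial_i\hat H$ and $\partial_i\hat B$, $i=1,2$, are bounded in $L^2(\frac12\hat Q)$ by the right-hand side of (3.6). The equations supply the remaining derivatives that we need:
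$$\partial_3\hat B_3=-\partial_1\hat B_1-\partial_2\hat B_2,\qquad\partial_3\hat H_1=\partial_1\hat H_3+\hat J_2,\qquad\partial_3\hat H_2=\partial_2\hat H_3-\hat J_1 .$$
Now (3.6) follows from
$$U=(\det D\Theta)(\hat B_3\circ\Theta)\,n+(I-n\otimes n)\big((\hat H_1e_1+\hat H_2e_2)\circ\Theta\big).$$

Finally, choose a maximal family of points $x_i\in N'$ for which the balls of radii $r(x_i)/100$ are disjoint. Since $r$ is $1$-Lipschitz, the associated balls $Q_i'$ cover $N'$, the balls $Q_i$ have bounded overlap, and $r$ is comparable to $r(x_i)$ on $Q_i$. Multiply (3.6) by $r(x_i)^{17/24}$, square and sum. The assertion follows from (3.5), $r\le1$ and $|U|\le C|B_*|$. □

The next lemma recovers the fields from $U$ for any value of the phase variable.

**Lemma 3.3.** *For $a\in[0,1]$ and a unit vector $n$, the map*
$$s\mapsto L(a,n,s)=(s\cdot n)n+(I-n\otimes n)F(a,s)$$
*is a bijection of $\mathbb R^3$. Its inverse $R(a,n,\cdot)$ vanishes at $0$ and satisfies*
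$$|R(a,n,U)-R(a',n',U')|\le C|U-U'|+C(|a-a'|+|n-n'|)|U|. \tag{3.7}$$
*The same estimate holds for $\tilde R(a,n,U)=F(a,R(a,n,U))$. Moreover, $R\cdot n=U\cdot n$ and $n\times\tilde R=n\times U$.*

*Proof.* The equation $L(a,n,s)=U$ prescribes $s\cdot n=U\cdot n$. By (3.1), what remains is a strongly monotone Lipschitz equation for the tangential part of $s$. Hence $L(a,n,\cdot)$ has a uniformly Lipschitz inverse. For $s=R(a,n,U)$ and $s'=R(a',n',U')$ we obtain
$$|s-s'|\le C|L(a',n',s)-U'|\le C|L(a',n',s)-L(a,n,s)|+C|U-U'| .$$
Since $|s|\le C|U|$, this gives (3.7). The other assertions follow from (3.1) and the definitions. □

### 3.2 Approximation by a graded layer

We now replace the sharp interface by a layer that narrows towards the singular set. The narrowing costs little energy, and it prevents singularities of the field from lowering the order of the error.

**Theorem 3.4.** *Let $u_*$ be tame and let $\eta>0$. There are $w_\varepsilon\in\mathcal K$ and a constant $C$ such that $\limsup_{\varepsilon\to0}E_\varepsilon(w_\varepsilon)\le TV(u_*)+\eta$ and, for small $\varepsilon$, the error $e_\varepsilon=S(w_\varepsilon)-S(u_*)$ satisfies*
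$$\|e_\varepsilon\|_Z\le C\varepsilon^{1/2},\qquad\|e_\varepsilon\|+\|\operatorname{curl}e_\varepsilon\|_{L^2(\Omega\cap\{|d|>2\varepsilon\})}\le C\varepsilon. \tag{3.8}$$

*Proof.* *Step 1: Construction.* Let $\lambda\in(0,1]$, to be fixed in Step 2. Constants may depend on $\lambda$, but not on $\varepsilon$. Put $\rho=\varepsilon^{24/7}$, and on $\{r>0\}$ define
$$\beta=\min\{1,(r/\lambda)^{3/4}\},\qquad\xi=\min\{1,(r/\rho-1)_+\},\qquad\zeta=\min\{1,(2-8|d|/r)_+\}.$$
Then $|\nabla\beta|/\beta+|\nabla\xi|+|\nabla\zeta|\le C/r$. Set
$$v=\theta\Big(\frac d{\varepsilon\beta}\Big),\qquad w_\varepsilon=\xi v,$$
with $w_\varepsilon=0$ where $r=0$. This function is Lipschitz and belongs to $\mathcal K$.

On $\Omega\cap\{r>\rho\}$ we have $v=u_*$ outside the layer
$$\mathcal L=\{x\in\Omega:r>\rho,\ |d|<\tfrac\pi2\varepsilon\beta\},$$
and inside the layer
$$|d|/r\le C\varepsilon\rho^{-1/4}=C\varepsilon^{1/7}. \tag{3.9}$$
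For small $\varepsilon$ it follows that $\mathcal L\subset N'$ and $\zeta=1$ on $\mathcal L$. By (T2), the restriction of $\xi\zeta$ to $\Omega$ has compact support in $N'$.

*Step 2: The energy.* Let $\mathsf e(v)$ be the integrand of $E_\varepsilon(v)$. By (T1), $|\Omega\cap\{r<2\rho\}|\le C\rho^{7/4}=C\varepsilon^6$, and so $\varepsilon\|\nabla\xi\|^2\le C\varepsilon^{1/7}$. We also have $\Psi(\xi v)\le\xi\Psi(v)+\chi_{\{r<2\rho\}}$. Young's inequality therefore gives
$$E_\varepsilon(w_\varepsilon)\le(1+\varepsilon^{1/14})\int_\Omega\xi\,\mathsf e(v)\,dx+C\varepsilon^{1/14}.$$
On $\mathcal L$,
$$\nabla v=\frac{\theta'}{\varepsilon\beta}\Big(n-\frac{d\,\nabla\beta}\beta\Big),\qquad\Big|\frac{d\,\nabla\beta}{\beta}\Big|\le C\varepsilon^{1/7},$$
by (3.9). Put $\mu=\frac12(\beta+\beta^{-1})$. Using (2.2), we find uniformly on $\mathcal L$ that
$$\mathsf e(v)=(1+o(1))\,\mu\,\frac{\gamma(\theta')^2}{\varepsilon\beta}=(1+o(1))\,\mu\,n\cdot\nabla\Phi(v).$$
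The field $Y=\xi\zeta\mu n$ is Lipschitz, has compact support in $N$, and satisfies $|\operatorname{div}Y|\le Cr^{-7/4}$. Since $\Phi(v)\to u_*$ a.e., (T1) and dominated convergence yield
$$\int_\Omega Y\cdot\nabla\Phi(v)\,dx=-\int_\Omega u_*\operatorname{div}Y\,dx+o(1)=\int_\Gamma\xi\mu\,d\mathcal H^2+o(1).$$
The middle integral is bounded independently of $\varepsilon$, and $\xi\uparrow1$ on $\Gamma$. Hence $\mu$ is integrable on $\Gamma$, and
$$\limsup_{\varepsilon\to0}E_\varepsilon(w_\varepsilon)\le\int_\Gamma\mu\,d\mathcal H^2 .$$
As $\lambda\downarrow0$, the function $\mu$ decreases to $1$ on $\Gamma$. We fix $\lambda$ so that the last integral is at most $\mathcal H^2(\Gamma)+\eta\le TV(u_*)+\eta$.

*Step 3: Correctors.* Abbreviate $R(a)=R(a,n,U)$ and $\tilde R(a)=\tilde R(a,n,U)$, so that $B_*=R(u_*)$ and $H_*=\tilde R(u_*)$ on $N$. Define
$$b=\xi\,(R(v)-R(u_*)),\qquad h=\xi\,(\tilde R(v)-\tilde R(u_*))$$
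on $\mathcal L$, and extend both by zero. We claim that
$$\|b\|^2\le C\varepsilon,\qquad|(b,g)|\le C\varepsilon\|g\|_{H(\operatorname{curl})},\qquad|(h,f)|\le C\varepsilon\|f\|_{H(\operatorname{div})} \tag{3.10}$$
for all $g\in H(\operatorname{curl})$ and $f\in H(\operatorname{div})$. By density we may take $f$ and $g$ smooth.

We extend $b$ and $h$ off each level set of $d$ separately. For $0<|t|<\frac\pi2\varepsilon$, let $v_t=\theta(t/(\varepsilon\beta))$, and let $u_t$ be the constant $1$ if $t>0$ and $0$ if $t<0$. Put
$$b_t=\xi\zeta\,(R(v_t)-R(u_t)),\qquad h_t=\xi\zeta\,(\tilde R(v_t)-\tilde R(u_t)).$$
By Lemma 3.3, $b_t\cdot n=0$ and $h_t\times n=0$. Since $|\nabla v_t|+|\nabla n|\le C/r$, estimate (3.7) shows that $b_t$ and $h_t$ are $H^1$ fields with compact support in $N'$, and that
$$|b_t|+|h_t|\le CrW,\qquad|\nabla b_t|+|\nabla h_t|\le CW .$$
They vanish unless $|t|<\frac\pi2\varepsilon\beta$, and this inequality implies $1/r\le C(\varepsilon/|t|)^{4/3}$. Lemma 3.2 therefore gives
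$$\begin{aligned}\|n\times b_t\|_{H^1}+\|n\cdot h_t\|_{H^1}&\le C(\varepsilon/|t|)^{17/18},\\ \|\operatorname{div}(|b_t|^2n)\|_{L^1}\le C\int_{\{b_t\ne0\}}rW^2\,dx&\le C(\varepsilon/|t|)^{5/9}.\end{aligned} \tag{3.11}$$

Let $\Gamma_t=N\cap\{d=t\}$ and $N_t=N\cap\{d<t\}$. For a.e. $t$, the trace of $U$ on $\Gamma_t\cap N'$ agrees with its restriction. For such $t$, the traces of $b_t$ and $h_t$ on $\Gamma_t$ are $b$ and $h$. Since $b_t\cdot g=n\cdot(g\times(n\times b_t))$, the divergence theorem gives
$$\begin{aligned}\int_{\Gamma_t}b\cdot g\,d\mathcal H^2&=\int_{N_t}(n\times b_t)\cdot\operatorname{curl}g-g\cdot\operatorname{curl}(n\times b_t)\,dx,\\ \int_{\Gamma_t}h\cdot f\,d\mathcal H^2&=\int_{N_t}(n\cdot h_t)\operatorname{div}f+f\cdot\nabla(n\cdot h_t)\,dx,\\ \int_{\Gamma_t}|b|^2\,d\mathcal H^2&=\int_{N_t}\operatorname{div}(|b_t|^2n)\,dx .\end{aligned}$$
Both exponents in (3.11) are less than $1$. Integrating over $|t|<\frac\pi2\varepsilon$ and using the coarea formula proves (3.10).

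Choosing $g=(I-\Pi)b$, which is curl-free, and $f=\Pi h$, which is divergence-free, we deduce
$$\|(I-\Pi)b\|+\|\Pi h\|\le C\varepsilon. \tag{3.12}$$

*Step 4: The error.* The residual $\omega=F(w_\varepsilon,B_*+b)-H_*-h$ vanishes where $r\ge2\rho$, and $|\omega|\le C|B_*|$ elsewhere. By (3.5),
$$\|\omega\|\le C\rho^{7/24}=C\varepsilon .$$
Let $B,H$ be the fields of $w_\varepsilon$, and put $p_B=B-B_*-b$ and $p_H=H-H_*-h$. Then
$$p_H=F(w_\varepsilon,B)-F(w_\varepsilon,B_*+b)+\omega,$$
and (3.1) gives
$$\|p_H\|\le C\|p_B\|+C\varepsilon,\qquad\underline\nu\|p_B\|^2\le(p_H,p_B)+C\varepsilon\|p_B\| .$$
By (3.3), $\Pi p_H=-\Pi h$ and $(I-\Pi)p_B=-(I-\Pi)b$. Hence (3.12) yields
$$(p_H,p_B)=(\Pi p_H,p_B)+(p_H,(I-\Pi)p_B)\le C\varepsilon(\|p_B\|+\|p_H\|).$$
It follows that $\|p_B\|\le C\varepsilon$. Now $\operatorname{curl}e_\varepsilon=b+p_B$, and $b=0$ on $\{|d|>2\varepsilon\}$. With (3.10) and (2.1), this proves all of (3.8) except the bound on $\|e_\varepsilon\|$.

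By (2.1) and the Lax–Milgram lemma, there is $g\in\mathcal R$ with $\|g\|\le C\|e_\varepsilon\|$ and $(g,\operatorname{curl}z)=(e_\varepsilon,z)$ for all $z\in Z$. Both sides vanish for $z\in\nabla H_0^1(\Omega)$, so $\operatorname{curl}g=e_\varepsilon$. Using (3.10) once more,
$$\|e_\varepsilon\|^2=(g,b)+(g,p_B)\le C\varepsilon\|e_\varepsilon\| . \qquad □$$

## 4 Phase field inverse problem

Let $(\varepsilon_k)$ and $(\alpha_k)$ be positive null sequences, and let the data $y_m^k\in\mathcal O$ satisfy
$$\|y_m^k-y_m\|_{\mathcal O}\le\delta_k,\qquad\delta_k^2/\alpha_k\to0 .$$
We denote by $u_k$ any minimiser over $\mathcal K$ of
$$\mathcal J_k(v)=\tfrac12\|G(S(v))-y_m^k\|_{\mathcal O}^2+\alpha_kE_{\varepsilon_k}(v).$$
For continuous $G$, minimisers exist by the direct method [16, Thm. 5.1]. If (1.2) is solvable, then $BV$ compactness and the continuity of $G\circ S$ also provide a *minimum-variation solution*, that is, a solution with least total variation.

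**Theorem 4.1.** *Let $u_*$ solve (1.2), and suppose that one of the following holds.*

**(a)** *$G:Z\to\mathcal O$ is Lipschitz, $M_*\in L^q(\Omega)$ for some $q\in(2,\infty]$, and $\varepsilon_k^{1-2/q}/\alpha_k\to0$.*

**(b)** *$G:Z\to\mathcal O$ is Lipschitz, $u_*$ is tame, and $\varepsilon_k/\alpha_k\to0$.*

**(c)** *$u_*$ is tame, $\varepsilon_k^2/\alpha_k\to0$, and*
$$\|G(y)-G(z)\|_{\mathcal O}\le C\big(\|y-z\|+\|\operatorname{curl}(y-z)\|_{L^2(D)}\big)\qquad\forall y,z\in Z, \tag{4.1}$$
*where $D\subset\Omega$ is either empty or an open set with $\inf_D|d|>0$.*

*Then*
$$\limsup_{k\to\infty}\alpha_k^{-1}\mathcal J_k(u_k)\le TV(u_*). \tag{4.2}$$
*The sequence $(u_k)$ is relatively compact in $L^1(\Omega)$, and every limit point $u$ solves (1.2) with $TV(u)\le TV(u_*)$. If $u_*$ is a minimum-variation solution, then so is $u$, and the whole sequence satisfies*
$$E_{\varepsilon_k}(u_k)\to TV(u_*),\qquad\|G(S(u_k))-y_m\|_{\mathcal O}^2=o(\alpha_k). \tag{4.3}$$

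**Remark 4.1.**

(i) With $D=\emptyset$, condition (4.1) covers the $L^2$-measurement of $y$ on any subdomain, including subdomains that meet the interface. It also covers measurements of the induction away from the interface.

(ii) In case (c), no condition beyond $\delta_k^2/\alpha_k\to0$ is needed if $\varepsilon_k=O(\delta_k)$. The same is true in case (b) if $\varepsilon_k=O(\delta_k^2)$.

*Proof.* Fix $\eta>0$. We claim that there are $w_k\in\mathcal K$ with
$$\limsup_{k\to\infty}E_{\varepsilon_k}(w_k)\le TV(u_*)+\eta,\qquad\|G(S(w_k))-y_m\|_{\mathcal O}^2=o(\alpha_k).$$
In cases (b) and (c) this follows from Theorem 3.4. In case (a) we take $w_k$ from Lemma A.1. Since $|w_k-u_*|\le1$, estimate (3.4) and Hölder's inequality give
$$\|S(w_k)-S(u_*)\|_Z^2\le C\|M_*\|_{L^q}^2\|w_k-u_*\|_{L^1}^{1-2/q}\le C\varepsilon_k^{1-2/q}.$$

The rest is the usual argument for Tikhonov regularisation [13, 16]. By minimality,
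$$\alpha_k^{-1}\mathcal J_k(u_k)\le\alpha_k^{-1}\big(\|G(S(w_k))-y_m\|_{\mathcal O}^2+\delta_k^2\big)+E_{\varepsilon_k}(w_k).$$
Letting $k\to\infty$ and then $\eta\to0$ proves (4.2).

Consequently $E_{\varepsilon_k}(u_k)$ is bounded and $G(S(u_k))\to y_m$. By (P3) and the continuity of $G\circ S$, every subsequence has a further subsequence that converges to a solution $u$. Along it,
$$TV(u)\le\liminf E_{\varepsilon_k}(u_k)\le\limsup\alpha_k^{-1}\mathcal J_k(u_k)\le TV(u_*).$$
If $u_*$ has minimum variation, equality holds throughout, and (4.3) follows. □

The integrability required in case (a) is automatic. This gives rules that need no information on the solution.

**Corollary 4.2.** *Let $G$ be Lipschitz and let (1.2) be solvable. Suppose that $\varepsilon_k^\sigma/\alpha_k\to0$, where one of the following holds:*

- *$\sigma=1/3$;*
- *$\sigma=2/3$ and $\partial\Omega$ is $C^{1,1}$;*
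- *$0<\sigma<1$, $\partial\Omega$ is $C^{1,1}$ and $J\in L^3(\Omega)$;*
- *$\sigma=1$ and the magnetisation is bounded, that is, $\sup_{s\ge0}(\nu_0-\nu_1(s))s<\infty$.*

*Then $(u_k)$ is relatively compact in $L^1(\Omega)$, all its limit points are minimum-variation solutions, and $E_{\varepsilon_k}(u_k)$ converges to the least total variation of a solution.*

*Proof.* Apply Theorem 4.1(a) to a minimum-variation solution, with $1-2/q=\sigma$. In the first three cases $M_*\in L^q$ by Theorem 3.1, and in the last case $M_*\in L^\infty$. □

## 5 Optimality of the parameter rules

### 5.1 An example with a flat interface

Let $\Omega$ be the unit ball and let $u_*=\chi_{\{x_2>0\}}$. Take $d=x_2$ and $r=\min\{1,\frac14\operatorname{dist}(\cdot,\Sigma)\}$, where $\Sigma=\partial\Omega\cap\{x_2=0\}$. On $N$ we have
$$1-|x|\ge\big(\operatorname{dist}(x,\Sigma)^2-x_2^2\big)^{1/2}-|x_2|\ge r(x),$$
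so $u_*$ is tame. We use the law
$$\nu_1(s)=\underline\nu\quad(s\le1),\qquad\nu_1(s)=\nu_0-\frac{\nu_0-\underline\nu}s\quad(s\ge1).$$
It satisfies Assumption 3.1 and has bounded magnetisation. Put $\hat\nu=(\nu_0\underline\nu)^{1/2}$ and $a_v=\nu_0(1-v)+\underline\nu v$.

With $\varrho^2=x_1^2+x_2^2$, define the Lipschitz fields
$$K=\tau\varrho^2\big(x_1x_3,\ x_2x_3,\ 2-2|x|^2-\varrho^2\big),\qquad T=\frac{|K|}\varrho(-x_2,x_1,0),$$
where $\tau>0$ is so small that $(1+\hat\nu/\underline\nu)|K|\le\frac12$ in $\Omega$. Both fields are divergence-free and tangent to $\partial\Omega$, so they belong to $\mathcal R$. Furthermore, $K\cdot T=0$ and $|T|=|K|>0$ a.e. On the plane $\{x_2=0\}$, the field $K$ is tangential and $T$ is normal. Set
$$B_*=T+\frac{\hat\nu}{a_{u_*}}K,\qquad H_*=a_{u_*}B_*=a_{u_*}T+\hat\nu K .$$
The normal component of $B_*$ and the tangential component of $H_*$ are continuous across the plane. Hence $B_*\in\mathcal R$, and $J:=\operatorname{curl}H_*$ is bounded and divergence-free. Since $|B_*|\le\frac12$, the fields of $u_*$ for this current are $B_*$ and $H_*$.

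**Lemma 5.1.** *Let $v\in L^1(\Omega;[0,1])$, $B=\operatorname{curl}S(v)$ and $a=\nu(v,|B|)$. Then*
$$\big(J-2\hat\nu\operatorname{curl}K,\ S(v)-S(u_*)\big)=\int_\Omega a\Big|B-T-\frac{\hat\nu}aK\Big|^2+\frac{(\nu_0-a)(a-\underline\nu)}a|K|^2\,dx. \tag{5.1}$$
*Consequently $S(v)=S(u_*)$ only for $v=u_*$, and*
$$\int_\Omega|K|^2v(1-v)\,dx\le C\|S(v)-S(u_*)\|. \tag{5.2}$$

*Proof.* Let $H=aB$. Using $K\cdot T=0$, $|T|=|K|$ and $\hat\nu^2=\nu_0\underline\nu$, we see by expanding that the integrand in (5.1) equals
$$(B-2T)\cdot(H-2\hat\nu K)+(\nu_0+\underline\nu)|K|^2 .$$
For $v=u_*$ the integrand vanishes. Subtracting this case, the integral becomes
$$(B-2T,\,H-H_*)+(B-B_*,\,H_*-2\hat\nu K).$$
The first term is zero by (3.3), because $B-2T\in\mathcal R$. Integration by parts turns the second into the left-hand side of (5.1).

Both terms of the integrand are nonnegative. Where $|B|\le1$ we have $a=a_v$, so the second term is at least $c|K|^2v(1-v)$. Where $|B|>1$, the first term is at least $\underline\nu/4$. This proves (5.2).

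If $S(v)=S(u_*)$, then $a=a_v$, and (5.1) forces $B_*=T+\hat\nu K/a_v$. As $K\neq0$ a.e., we get $v=u_*$. □

In what follows, $X_1=Z$ and $X_2=L^2(\Omega)$. The next lemma shows that no phase fields of bounded energy can improve the orders in (3.8).

**Lemma 5.2.** *There is $c_1>0$ with the following property. If $v_k\in\mathcal K$, $v_k\to u_*$ in $L^1(\Omega)$ and $\varepsilon_k>0$, then for $j=1,2$ and all large $k$,*
$$\|S(v_k)-S(u_*)\|_{X_j}^2\ge c_1\Big(\frac{\varepsilon_k}{E_{\varepsilon_k}(v_k)}\Big)^j .$$

*Proof.* Since $\|\nabla v\|^2\le2E_\varepsilon(v)/(\gamma\varepsilon)$, it suffices to show that
$$\liminf_{k\to\infty}\|\nabla v_k\|^j\,\|S(v_k)-S(u_*)\|_{X_j}\ge c \tag{5.3}$$
with $c>0$ independent of the sequence.

Let $j=2$. We have $\Phi(v_k)\to u_*$ in $L^1$. Lower semicontinuity of the weighted total variation and the Cauchy–Schwarz inequality give
$$0<\int_\Gamma|K|\,d\mathcal H^2\le\liminf\int_\Omega|K||\nabla\Phi(v_k)|\,dx\le\gamma\liminf\|\nabla v_k\|\Big(\int_\Omega|K|^2v_k(1-v_k)\,dx\Big)^{1/2}.$$
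Now (5.2) yields (5.3).

Let $j=1$. Choose $\psi\in C_c^\infty(-1,1)$ with $\psi(0)=1$. Choose a smooth function $\varphi\ge0$, $\varphi\not\equiv0$, with compact support in $\{x_1^2+x_3^2<\frac14\}$. For $0<\ell\le\frac12$, put
$$z=\psi(x_2/\ell)\,\varphi(x_1,x_3)\,e_2\times K(x_1,0,x_3).$$
Then $\|z\|\le C\ell^{1/2}$ and $\|\operatorname{curl}z\|\le C\ell^{-1/2}$. For $v\in\mathcal K$ we have $F(v,B_*)=a_vB_*$, so (3.1) and (3.2) give
$$(a_vB_*,\operatorname{curl}z)\le C\ell^{1/2}+C\ell^{-1/2}\|S(v)-S(u_*)\|_Z .$$
On the other hand, $B_*$ is Lipschitz on each half ball. Integrating by parts on the two halves,
$$(a_vB_*,\operatorname{curl}z)\ge\hat\nu\Big(\frac1{\underline\nu}-\frac1{\nu_0}\Big)\int_\Gamma a_v\varphi|K|^2\,d\mathcal H^2-C(1+\|\nabla v\|)\ell^{1/2}.$$
Since $a_v\ge\underline\nu$, the surface term is bounded below by a positive constant. Choosing $\ell^{1/2}=c'/(1+\|\nabla v\|)$ with $c'$ small, we obtain
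$$(1+\|\nabla v\|)\,\|S(v)-S(u_*)\|_Z\ge c .$$
Finally, $\|\nabla v_k\|\to\infty$ because $u_*\notin H^1(\Omega)$. This proves (5.3). □

### 5.2 Failure at and beyond the thresholds

**Theorem 5.3.** *Consider the example of Section 5.1 with exact data $y_m^k=y_m=G(S(u_*))$, and let $j\in\{1,2\}$.*

**(i)** *Let $G$ be the identity map from $Z$ into $\mathcal O=X_j$. Then $u_*$ is the only solution of (1.2), and*
$$\alpha_k^{-1}\mathcal J_k(u_k)\to TV(u_*)\quad\Longleftrightarrow\quad\varepsilon_k^j/\alpha_k\to0 .$$
*If $\varepsilon_k^j/\alpha_k\to\infty$, then $E_{\varepsilon_k}(u_k)\to\infty$.*

**(ii)** *For every $c_0>0$ there is a bounded map $G:Z\to\mathbb R$, Lipschitz for the norm of $X_j$, with the following property. Whenever $\liminf\varepsilon_k^j/\alpha_k\ge c_0$, the sequence $(u_k)$ is relatively compact in $L^1(\Omega)$ and every limit point $u$ satisfies $TV(u)>TV(u_*)$.*

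**Remark 5.1.** The example satisfies hypothesis (B) of [16, Cor. 5.4]. Part (ii) with $j=1$ therefore contradicts that corollary for $\alpha_k=\varepsilon_k^\sigma$, $1\le\sigma<2$. It also shows that Theorem 4.1(b) and the last two cases of Corollary 4.2 are optimal. With $j=2$ it shows that Theorem 4.1(c) is optimal.

*Proof.* (i) Uniqueness follows from Lemma 5.1, and the implication from right to left follows from Theorem 4.1.

Conversely, let $\alpha_k^{-1}\mathcal J_k(u_k)\to TV(u_*)$. The last part of the proof of Theorem 4.1 gives $u_k\to u_*$ and (4.3). By Lemma 5.2,
$$c\,\varepsilon_k^j\le\|S(u_k)-S(u_*)\|_{X_j}^2=o(\alpha_k).$$

Now let $\varepsilon_k^j/\alpha_k\to\infty$. Take the family $(w_\varepsilon)$ of Theorem 3.4 with $\eta=1$, and fix $t\in(0,1)$. Since $E_{\varepsilon}\le t^{-1}E_{t\varepsilon}$, comparison with $w_{t\varepsilon_k}$ gives
$$\mathcal J_k(u_k)\le Ct^j\varepsilon_k^j+C\alpha_k/t$$
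for large $k$, with $C$ independent of $t$. Hence $\mathcal J_k(u_k)=o(\varepsilon_k^j)$. If $E_{\varepsilon_k}(u_k)$ were bounded along a subsequence, then by (P3) a further subsequence would converge to a solution, which must be $u_*$. Lemma 5.2 would then give $\mathcal J_k(u_k)\ge c\,\varepsilon_k^j$, a contradiction.

(ii) The set
$$\mathcal M=\{S(v):v\in BV(\Omega,\{0,1\}),\ TV(v)\le TV(u_*)\}$$
is compact in $Z$. We first show that $S(u')\notin\mathcal M$ for some $u'\in BV(\Omega,\{0,1\})$.

Suppose otherwise. Let $\chi$ be the $1$-periodic function equal to $1$ on $(0,\frac12)$ and to $0$ on $(\frac12,1)$. Fix $i\in\{1,2\}$ and put $v_l=\chi(lx_i)$, so that $v_l\to\frac12$ weakly-$*$. By compactness of $\mathcal M$, along a subsequence $\operatorname{curl}S(v_l)\to B$ strongly in $L^2$. Passing to the limit in (3.2) shows that $B=\operatorname{curl}S(\frac12)$, which does not depend on $i$.

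Let $\tilde\chi$ be a periodic primitive of $\chi-\frac12$, and let $\varphi\in C_c^\infty(\Omega;\mathbb R^3)$. Test (3.2) for $v_l$ with $l^{-1}\tilde\chi(lx_i)\varphi$, whose curl is $(v_l-\frac12)e_i\times\varphi+O(1/l)$. Since $(v_l-\frac12)^2=\frac14$, the limit $l\to\infty$ gives
$$\int_\Omega(\nu_0-\nu_1(|B|))\,B\cdot(e_i\times\varphi)\,dx=0 .$$
As $\nu_1<\nu_0$, we get $B\times e_1=B\times e_2=0$. Thus $B=0$ and $J=0$, which contradicts $B_*\ne0$.

Fix such a $u'$ and put $P=TV(u')$. Let $\mathcal C$ be a closed ball of positive radius in $X_j$, centred at $S(u')$ and disjoint from $\mathcal M$. Choose $\Lambda$ with $\Lambda^2c_0c_1>2P(P+1)^j$, and define
$$G(y)=\Lambda\min\big\{1,\ \operatorname{dist}_{X_j}(y,\{S(u_*)\}\cup\mathcal C)\big\}.$$
Then $y_m=0$. Let $(w_k')$ be the recovery sequence for $u'$ from Lemma A.1. By continuity of $S$, we have $G(S(w_k'))=0$ for large $k$. Hence
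$$\limsup_{k\to\infty}\alpha_k^{-1}\mathcal J_k(u_k)\le P. \tag{5.4}$$
As before, $(u_k)$ is relatively compact and its limit points solve (1.2).

Suppose that a subsequence converges to $u$ with $TV(u)\le TV(u_*)$. Then $S(u)\in\mathcal M$ and $G(S(u))=0$. So $S(u)=S(u_*)$, and $u=u_*$ by Lemma 5.1. For large $k$ in this subsequence,
$$G(S(u_k))=\Lambda\|S(u_k)-S(u_*)\|_{X_j},\qquad E_{\varepsilon_k}(u_k)\le P+1 .$$
Lemma 5.2 now gives
$$\liminf\alpha_k^{-1}\mathcal J_k(u_k)\ge\frac{\Lambda^2c_0c_1}{2(P+1)^j}>P$$
along the subsequence, contradicting (5.4). □

## A A quantitative recovery sequence

**Lemma A.1.** *For every $u\in BV(\Omega,\{0,1\})$ there are $w_\varepsilon\in\mathcal K$, $\varepsilon>0$, such that*
$$\|w_\varepsilon-u\|_{L^1(\Omega)}\le C\varepsilon,\qquad\limsup_{\varepsilon\to0}E_\varepsilon(w_\varepsilon)\le TV(u).$$

The use of convolution follows [10, 20]. For the double obstacle potential, one explicit kernel is exact.

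*Proof.* By [1, Prop. 3.21], $u$ has a compactly supported extension in $BV(\mathbb R^3)$ whose derivative does not charge $\partial\Omega$. By the coarea formula, the indicator of a suitable superlevel set is again such an extension. We denote it by $u$ and write $Du=m|Du|$ with $|m|=1$. Let $\Omega_\varepsilon$ be the open $2\varepsilon$-neighbourhood of $\Omega$. Then $|Du|(\Omega_\varepsilon)\to TV(u)$.

The kernel
$$\kappa(z)=\frac{\sin|z|}{4\pi|z|}\,\chi_{\{|z|<\pi/2\}}$$
is nonnegative, bounded and of bounded variation. For $|t|\le\frac\pi2$, its integral over a plane at distance $|t|$ from the origin is
$$\frac12\int_{|t|}^{\pi/2}\sin s\,ds=\theta'(t). \tag{A.1}$$
In particular $\int\kappa=1$. Put $\kappa_\varepsilon=\varepsilon^{-3}\kappa(\cdot/\varepsilon)$ and $w_\varepsilon=\kappa_\varepsilon*u$. Then
$$0\le w_\varepsilon\le1,\qquad\varepsilon|\nabla w_\varepsilon|\le|D\kappa|(\mathbb R^3),\qquad\|w_\varepsilon-u\|_{L^1}\le\tfrac\pi2\varepsilon|Du|(\mathbb R^3).$$

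Since $|\nabla w_\varepsilon|\le\kappa_\varepsilon*|Du|$, Fubini's theorem gives
$$\varepsilon\int_\Omega|\nabla w_\varepsilon|^2dx\le\int_{\Omega_\varepsilon}I_\varepsilon\,d|Du|,\qquad I_\varepsilon(x)=\int\kappa(z)\,|\varepsilon\nabla w_\varepsilon(x+\varepsilon z)|\,dz .$$
For $|Du|$-a.e. $x$, the functions $u(x+\varepsilon\,\cdot)$ converge in $L^1_{\rm loc}$ to the indicator of $\{z\cdot m(x)>0\}$ [1, Thm. 3.59]. Convolving with the compactly supported finite measure $D\kappa$ and using (A.1), we obtain
$$\varepsilon\nabla w_\varepsilon(x+\varepsilon z)\to\theta'(z\cdot m(x))\,m(x)\quad\text{in }L^1_{\rm loc}(dz).$$
Thus $I_\varepsilon(x)\to\int(\theta')^2=\pi/8$. The functions $I_\varepsilon$ are uniformly bounded, so
$$\limsup_{\varepsilon\to0}\,\varepsilon\int_\Omega|\nabla w_\varepsilon|^2dx\le\frac\pi8TV(u).$$

As $u$ takes only the values $0$ and $1$,
$$w_\varepsilon(x)(1-w_\varepsilon(x))=\frac12\iint\kappa(z)\kappa(z')\,|u(x-\varepsilon z)-u(x-\varepsilon z')|\,dz\,dz' .$$
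For $|z|,|z'|\le\frac\pi2$, the translation estimate for $BV$ functions reads
$$\int_\Omega|u(x-\varepsilon z)-u(x-\varepsilon z')|\,dx\le\varepsilon\int_{\Omega_\varepsilon}|(z-z')\cdot m|\,d|Du| .$$
Together with (A.1), this yields
$$\frac1\varepsilon\int_\Omega w_\varepsilon(1-w_\varepsilon)\,dx\le\frac{|Du|(\Omega_\varepsilon)}2\iint\theta'(t)\theta'(t')|t-t'|\,dt\,dt'=|Du|(\Omega_\varepsilon)\int\theta(1-\theta)\,dt .$$
By (2.2), the right-hand side tends to $\frac\pi8TV(u)$. Adding the two bounds and multiplying by $\gamma/2=4/\pi$ completes the proof. □
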